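# Noise collapses scale-free dyadic sampling to a single point, with consequences for SIEVE

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential sampling rules avoid refitting a surrogate by refining wherever neighboring responses disagree most. We study such rules under noise. Consider greedy refinement of dyadic cubes, in any dimension, driven by a local indicator that is not weighted by the cell size, such as a response difference or a hierarchical surplus. For every Hölder function and i.i.d. noise with a bounded, continuous, positive density, we prove that the sampled points converge almost surely to one random point. The proof treats the sampler as invasion percolation with dependent weights. The result covers the SIEVE algorithm of Benevento et al. on an interval, where it shows that their consistency theorem fails with probability one. For small Gaussian noise and Lipschitz functions on an interval, we locate the resolution at which SIEVE stalls, asymptotically within a factor of two. On Delaunay meshes in any dimension, with noise that has polynomial tails, we prove that SIEVE converges to one point or drifts to the boundary. For Gaussian noise on Delaunay meshes in two or more dimensions, we prove only that the sampling criterion stays bounded away from zero.

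**KEYWORDS**

adaptive sampling, Delaunay triangulation, Gaussian Process, inconsistency, invasion percolation

## 1 | INTRODUCTION

Engine calibration, surface inspection, and robotic exploration all require a function to be reconstructed from costly measurements. Sequential sampling uses the measurements already taken to decide where to take the next one. A minimal requirement on such a method is that an unlimited budget should eventually reveal the function.

Sequential methods fall into two groups. *Model-based* methods fit a surrogate, usually a Gaussian Process (GP), and optimize a criterion computed from it.<sup>1</sup> *Model-free* methods save this computation by comparing nearby responses directly. Local indicators of this kind drive adaptive sparse grids<sup>2</sup> and hybrid sequential designs.<sup>3</sup> The SIEVE algorithm of Benevento et al.<sup>4</sup> is a particularly simple example. It samples the midpoint of the Delaunay edge that maximizes

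$$\|\mathbf x_i-\mathbf x_j\|+\lambda|y_i-y_j|. \tag{1}$$

Theorem 1 of Ref. 4 asserts that, for a Lipschitz function and Gaussian noise, the GP posterior variance then tends to zero everywhere. Its proof bounds $|y_i-y_j|$ by a multiple of $\|\mathbf x_i-\mathbf x_j\|$, which leaves out the noise.

It has long been known that evaluation errors can cause unnecessary subdivision.<sup>5</sup> Adaptive designs with statistical guarantees therefore average or threshold the data.<sup>6–8</sup> To our knowledge, the long-run behavior of the unprotected rules has not been determined. One might expect homogeneous noise to scatter the samples and the distance term in Equation (1) to fill any remaining holes. In this paper, we show that this expectation is wrong.

- **Dyadic meshes.** In every dimension, greedy refinement with a scale-free indicator converges almost surely to a single point (Theorem 1). This holds for Hölder functions and any noise with a bounded, continuous, positive density, however small its scale. It includes SIEVE on an interval, so the consistency theorem of Ref. 4 is false as stated.
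- **The resolution limit.** On an interval, with a Lipschitz function and Gaussian noise of small standard deviation $\sigma$, the longest gap left by SIEVE stalls between about $\tau_*\lambda\sigma/2$ and $\tau_*\lambda\sigma$. We characterize the universal constant $\tau_*$ exactly (Theorem 2).
- **Delaunay meshes.** In every dimension, if the noise has polynomial tails, SIEVE has at most one interior accumulation point (Theorem 3). With Gaussian noise, the maximum of Equation (1) stays bounded away from zero (Proposition 1). Whether the Gaussian Delaunay design can be dense when $d\ge2$ remains open.

The mechanism behind Theorem 1 is invasion percolation.<sup>9</sup> With independent weights, the accepted weights are known to locate the percolation threshold,<sup>10</sup> and the invaded set on a tree has a single infinite branch.<sup>11,12</sup> Our weights are dependent across arbitrarily many levels, are not monotone in the noise, and are perturbed by the unknown function. The main work is to rule out percolation at the threshold in this setting. The idea of doing so through a finite-size criterion comes from Ref. 13.

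Section 2 defines the sampling rules, and Section 3 relates them to percolation. Section 4 states the results, and Section 5 concludes. The theorems are proved in the appendices.

## 2 | PROBLEM SETTING

A measurement at $\mathbf x$ returns $y=f(\mathbf x)+\epsilon$. The noises are i.i.d., and no location is measured twice.

A *cell* of level $n$ is a closed dyadic cube $Q\subset[0,1]^d$ with side $h_Q=2^{-n}$. Fix an integer $k\ge0$. The *stencil* of $Q$ is $G(Q)=Q\cap2^{-n-k}\mathbb Z^d$, which for $k=0$ is the set of corners. We write $\mathbf y_Q$ for the vector of responses on $G(Q)$, listed in the same order for all cells.

---

**ALGORITHM 1** Greedy dyadic sampling.

**Initialization:** The only leaf is $[0,1]^d$. Measure on its stencil.

**for** $t=1,2,\dots$

- **Selection:** Choose a leaf $Q_t$ with the largest score $S^{(t)}(Q)$, breaking ties by a fixed rule. Denote this score by $M_t$.
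- **Refinement:** Replace $Q_t$ by its $2^d$ children.
- **Measurement:** Measure at their stencil points that are new.

**end**

---

**Assumption 1.** The function $f$ is Hölder continuous. The noise has a bounded, continuous, everywhere positive density.

**Assumption 2** (scale-free indicator). There is a seminorm $\psi$ that vanishes on constant vectors and is positive on each coordinate vector, such that

$$|S^{(t)}(Q)-\psi(\mathbf y_Q)|\le Bh_Q^\alpha$$

for all $t$ and all leaves $Q$. Here $\alpha>0$ is a constant and $B$ is almost surely finite. Scores are computed from the measurements made so far, and the score of a leaf does not increase with $t$.

For $k=0$, Assumption 2 covers the largest value of Equation (1) over the edges of $Q$, with fixed $\lambda>0$. For $k=1$, it covers the hierarchical surplus $|y_{\rm mid}-(y_{\rm left}+y_{\rm right})/2|$ and its tensor products.

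*SIEVE* runs on a convex polytope $\mathcal D\subset\mathbb R^d$ with nonempty interior and starts from its vertices. Each step adds the midpoint of an edge that maximizes Equation (1) in a Delaunay triangulation of the current points. Ties are resolved using only past data. We again write $M_t$ for the maximum at step $t$, and $\lambda>0$ is fixed unless stated otherwise. On $[0,1]$, SIEVE is Algorithm 1 with $k=0$ and $\psi(u,v)=\lambda|u-v|$.

*Remark 1.* Ref. 4 also suggests setting $\lambda$ to the largest absolute slope between neighbors. On an interval this value $\lambda_t$ is nondecreasing, since the slope over an interval is the average of the slopes over its halves. The rescaled score $|y_i-y_j|+|x_i-x_j|/\lambda_t$ therefore also satisfies Assumption 2.

## 3 | NOISY REFINEMENT AS INVASION PERCOLATION

Throughout this section, Assumptions 1 and 2 hold. We may attach the noise to all dyadic points in advance. Define the *weight* of a cell as $w(Q)=\psi(\boldsymbol\epsilon_Q)$. Since $f$ is Hölder and $\psi$ vanishes on constants, after adjusting $\alpha$ and $B$ we have

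$$|S^{(t)}(Q)-w(Q)|\le Bh_Q^\alpha. \tag{2}$$

Small cells are thus ranked almost entirely by noise. Splitting a cell creates new cells that may again have large weights. If this reproduction sustains itself above some threshold, leaves that score below the threshold wait forever.

A *chain* is a sequence of cells, each a child of the previous one. A cell is *$\tau$-open* if its weight exceeds $\tau$, and a chain is $\tau$-open if all its cells are. Let $Z_n(Q,\tau)$ count the $\tau$-open chains that start at $Q$ and end $n$ levels lower. These counts depend only on the noise in $Q$, and their joint law is the same for every $Q$. Set

$$\chi_n(\tau)=\mathbb EZ_n(Q,\tau),\qquad \theta(\tau)=\mathbb P(Q\text{ starts an infinite }\tau\text{-open chain}),$$

$$\tau_c=\sup\{\tau\ge0:\theta(\tau)>0\}.$$

Let $\mathcal F_n$ be generated by the noise on $2^{-n-k}\mathbb Z^d$. It determines the weights of all cells up to level $n$. The next two lemmas take the place of independence.

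**Lemma 1.** *There are constants $C$ and $q\ge1$ such that, for every cell $Q$ of level $n>k$ and all $0\le a\le b$,*

$$\mathbb P\big(a\le w(Q)\le b\mid\mathcal F_{n-k-1}\big)\le C(b^q-a^q).$$

*In particular, each $\chi_n$ is continuous and $\theta(0)=1$.*

*Proof.* The conditioning fixes the noise at exactly one point of $Q$, a corner. The seminorm $\psi$ is a norm on the quotient by its null space, which has dimension $q\ge1$. Constant vectors lie in the null space, so the coordinate vectors of the other stencil points span the quotient. Choose $q$ of them that form a basis, and condition on all remaining noise. The class of $\boldsymbol\epsilon_Q$ then has a uniformly bounded density. The shell between radii $a$ and $b$ has volume proportional to $b^q-a^q$, which gives the bound. The last assertions follow because weights have no atoms. □

**Lemma 2** (gates). *Let $K\ge1$, and let $\kappa$ be sufficiently large. Every cell $Q$ contains $K$ cells that lie $\kappa$ levels below it, called targets, and a finite set $F(Q)$, with the following properties.*

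1. *The targets, $F(Q)$, and $G(Q)$ are pairwise disjoint.*
2. *For each $\tau$ there is $c>0$, independent of $Q$, such that, conditionally on all noise outside $F(Q)$, with probability at least $c$ every cell strictly between $Q$ and a target is $\tau$-open.*

When the event in the second property occurs, we say that the *gate* of $Q$ is $\tau$-open.

*Proof.* By scaling, take $Q=[0,1]^d$. Choose $K$ distinct points with irrational coordinates. For some $j_0$, the level-$j_0$ cells containing them are disjoint from each other and from $G(Q)$. Let the targets be the level-$\kappa$ cells containing these points. For large $\kappa>j_0$, they miss all stencils of levels at most $j_0$.

Each intermediate cell has a stencil point outside $G(Q)$ and outside all targets. Up to level $j_0$, any of its stencil points not in $G(Q)$ will do. At deeper levels, take a corner outside the one target that the cell contains. Pick one such point for each of the $m$ intermediate cells, and let $F(Q)$ be the resulting set.

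Let $\psi_0>0$ be the least value of $\psi$ on a coordinate vector. If we vary only the noise at the point picked for a cell, that cell fails to be $\tau$-open on a set of diameter at most $2\tau/\psi_0$. Put $A=1+2m\tau/\psi_0$. Whatever the noise outside $F(Q)$, the $m$ failures together occupy at most half of the box $[-A,A]^{F(Q)}$. The joint noise density is bounded below on this box, which proves the claim. □

## 4 | THEORETICAL ANALYSIS

### 4.1 | Collapse of dyadic sampling

**Theorem 1.** *Under Assumptions 1 and 2, we have $\tau_c\in(0,\infty]$, and Algorithm 1 almost surely has the following properties.*

*(a) The sampled points converge to a single point $\mathbf x_\infty$.*

*(b) $\liminf_{t\to\infty}M_t=\tau_c$.*

*(c) Of the $2^{dn}$ cells of level $n$, only $2^{o(n)}$ are ever split.*

The proof is in Appendix A. By part (a), all but finitely many measurements fall in any given neighborhood of $\mathbf x_\infty$. The threshold $\tau_c$ depends only on $\psi$ and the noise law. Averaging a fixed number of Gaussian replicates does not help, since it only changes the noise variance.

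### 4.2 | The resolution limit of SIEVE on an interval

Let $\xi,\xi'$ be independent standard normal variables. Define $\tau_*$ as the infimum of those $\tau\ge0$ for which

$$\mathbb E\big[g(\xi)g(\xi');\,|\xi-\xi'|>\tau\big]\le\mathbb E\big[g(\xi)^2;\,|\xi-\xi'|\le\tau\big] \tag{3}$$

holds for every bounded measurable $g$.

**Theorem 2.** *We have $0.95<\tau_*<\infty$. Run SIEVE on $[0,1]$ with an $L$-Lipschitz function and $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. Let $H_\infty$ be the limit of the longest gap between consecutive sampled points. Almost surely,*

$$\liminf_{t\to\infty}M_t=\tau_*\lambda\sigma\qquad\text{and}\qquad0<H_\infty\le\tau_*\lambda\sigma.$$

*Moreover, for each $a<\tau_*/2$ there are $C,c>0$, depending only on $a,\lambda,L$, such that*

$$\mathbb P(H_\infty>a\lambda\sigma)\ge1-Ce^{-c/\sigma}.$$

The proof is in Appendix B. The theorem suggests why short simulations can miss the effect. The first example of Ref. 4 has $\lambda\sigma=0.05$ on an interval of length 16, where 100 points still leave a gap of at least $0.16$.

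### 4.3 | SIEVE on Delaunay meshes

For $d\ge2$, a new point can destroy edges that were never selected, so there is no fixed tree to invade. We first show that the criterion still does not tend to zero. Hence the argument of Ref. 4 fails in every dimension.

**Proposition 1.** *For every $d$, every measurable $f$, and $\mathcal N(0,\sigma^2)$ noise, SIEVE satisfies $\liminf_tM_t\ge3^{-d}\lambda\sigma$ almost surely.*

*Proof.* Draw an arrow from each sampled point to its nearest neighbor, preferring the oldest in case of a tie. Every arrow is a Delaunay edge.

We use the classical angle bound for nearest neighbors.<sup>14</sup> If two old points both redirect their arrows to a new point, they subtend an angle greater than $60^\circ$ at it. By a volume comparison, at most $3^d-1$ points can do so. Each step therefore creates at most $3^d$ arrows. They all involve the new point and are determined before its response is drawn.

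Call an arrow quiet if its two responses differ by at most $3^{-d}\sigma$. Given the past, a new arrow is quiet with probability at most $3^{-d}\sqrt{2/\pi}$. By the strong law for bounded martingale differences, at most $(\sqrt{2/\pi}+o(1))t$ quiet arrows are created in $t$ steps. At least $t$ arrows are present after these steps. For all large $t$, one of them is therefore not quiet. □

For heavier tails we obtain collapse itself.

**Theorem 3.** *Let $d\ge1$, and let $f$ be bounded and measurable. Suppose that, for some $\nu,c_1,c_2>0$,*

$$c_1u^{-\nu}\le\mathbb P(|\epsilon|>u)\le c_2u^{-\nu}\qquad(u\ge1). \tag{4}$$

*Then, almost surely, the points sampled by SIEVE either converge to an interior point of $\mathcal D$ or satisfy $\operatorname{dist}(\mathbf x_t,\partial\mathcal D)\to0$.*

The proof is in Appendix C. Condition (4) holds for Student noise with any number of degrees of freedom. It also holds for Gaussian noise contaminated by an arbitrarily small proportion of Student noise.

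### 4.4 | Consequences for estimation

**Corollary 1.** *In the setting of Theorem 1 or Theorem 3, the following hold.*

*(a) Fix a Matérn kernel and a nugget $s^2>0$. Almost surely, the GP posterior variance has a positive limit at every interior point, with at most one exception.*

*(b) There is a smooth function $u$ such that no sequence of estimators based on the sampled data is $L^1$-consistent in probability at both $f$ and $f+u$.*

*Proof.* Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel $K$. It is a Sobolev space and contains all smooth, compactly supported functions.<sup>15</sup> The posterior variance at $\mathbf r$ is

$$v_t(\mathbf r)=\min_{\mathbf a}\Big\{\big\|K(\cdot,\mathbf r)-\sum_{i\le t}a_iK(\cdot,\mathbf x_i)\big\|_{\mathcal H}^2+s^2\|\mathbf a\|^2\Big\},$$

which is nonincreasing in $t$. For $u\in\mathcal H$, the Cauchy–Schwarz inequality gives

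$$u(\mathbf r)^2\le v_t(\mathbf r)\Big(\|u\|_{\mathcal H}^2+s^{-2}\sum_{i\le t}u(\mathbf x_i)^2\Big).$$

If $\mathbf r$ is not an accumulation point, choose $u$ with $u(\mathbf r)=1$ whose support contains finitely many sampled points. This proves (a).

The design is almost surely not dense. Hence some fixed ball in the domain is never sampled with positive probability. Let $u\ne0$ be smooth and supported in that ball. On this event, runs for $f$ and $f+u$ with the same noise produce identical data forever, which proves (b). □

### 4.5 | The role of the scale-free assumption

Under Gaussian noise, any positive power of the cell size in front of the indicator prevents collapse on dyadic meshes. Weights of this type are familiar from adaptive quadrature.<sup>16</sup>

**Proposition 2.** *Run Algorithm 1 with a bounded $f$, Gaussian noise, and score $h_Q+h_Q^\beta\psi(\mathbf y_Q)$, where $0<\beta\le1$. The largest leaf side $H_N$ after $N$ splits is almost surely $O(N^{-\beta/d}\sqrt{\log N})$.*

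*Proof.* Among the first $N$ split cells, one has side $h\le(2/N)^{1/d}$. Its score was at least $H_N$. The $O(N)$ responses observed so far are almost surely $O(\sqrt{\log N})$ in absolute value. Thus $H_N=O(h^\beta\sqrt{\log N})$. □

## 5 | CONCLUSIONS

Under Assumptions 1 and 2, noise of any size makes greedy dyadic sampling converge to one point. An additive distance term does not prevent this, although weighting the indicator by the cell size does for Gaussian noise. SIEVE is consequently inconsistent on an interval under Gaussian noise, and in every dimension under noise with polynomial tails. We expect collapse also for Gaussian noise on Delaunay meshes with $d\ge2$, but have not proved it. A proof would have to control how changes of the triangulation carry refinement back into abandoned regions.

## APPENDIX A: PROOF OF THEOREM 1

We need three preparatory results. We repeatedly use Lévy's zero-one law: for an event $E$ determined by the noise, $\mathbb P(E\mid\mathcal F_n)\to\mathbf 1_E$ almost surely. We write $Z_n$ for $Z_n([0,1]^d,\tau)$.

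**Lemma A.1.** *For $\tau\ge0$, the following are equivalent:*

*(i) $\theta(\tau)>0$;*

*(ii) $\sup_n\chi_n(\tau)=\infty$;*

*(iii) $\theta(\tau')>0$ for some $\tau'>\tau$.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $E_K$ be the event that at least $K$ infinite $\tau$-open chains start at the unit cube. On $\{Z_n>0\}$, choose in an $\mathcal F_n$-measurable way a level-$n$ cell reached by an open chain, and apply Lemma 2 with $K$ targets. The noise fields in the targets are independent of each other and of $\mathcal F_n$. Hence

$$\mathbb P(E_K\mid\mathcal F_n)\ge c\,\theta(\tau)^K\quad\text{on }\{Z_n>0\},$$

with $c>0$ independent of $n$. By Lévy's law, every $E_K$ holds almost surely on $E_1$. Thus $Z_n\to\infty$ on $E_1$, and Fatou's lemma gives (ii).

Assume (ii). Let $c$ be the constant of Lemma 2 for one target and threshold $\tau+1$. Choose $n$ with $c2^{-d}\chi_n(\tau)>1$. By continuity, the same inequality holds at some $\tau'\in(\tau,\tau+1)$.

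Divide the level-$n$ cells into $2^d$ classes according to the parities of their coordinate indices. Cells in the same class are disjoint. In some class $\mathcal C$, the expected number of cells reached from the unit cube by $\tau'$-open chains exceeds $1/c$.

Let $\mathcal A$ be generated by the noise outside $\bigcup_{Q\in\mathcal C}F(Q)$. Given $\mathcal A$, the gates of the cells $Q\in\mathcal C$ are $\tau'$-open independently, with probabilities $p_Q\ge c$. Using auxiliary coins, retain each open gate with probability $c/p_Q$. The indicators of retained gates are then i.i.d. Bernoulli($c$) and independent of $\mathcal A$.

Call the target of $Q\in\mathcal C$ an *offspring* of the unit cube if $Q$ is reached and its gate is retained. The reached set and the noise fields in the targets are $\mathcal A$-measurable and depend on disjoint sets of points. Therefore the target fields are independent copies of the original field, and are independent of the offspring set.

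Repeating the construction inside each offspring produces a Galton–Watson process with mean greater than one. It survives with positive probability, and survival gives an infinite $\tau'$-open chain from the unit cube. This proves (iii). □

Since $\theta(0)=1$, the lemma shows that $\tau_c>0$. If $\tau_c<\infty$, it also shows that

$$\theta(\tau_c)=0\qquad\text{and}\qquad\sup_n\chi_n(\tau_c)<\infty. \tag{A1}$$

**Lemma A.2.** *For every $\eta>0$, there is $\tau<\tau_c$ such that $\chi_n(\tau)=O(2^{\eta n})$.*

*Proof.* Let $Q$ have level $n$. Consider chains that begin at a child of $Q$ and end $m$ levels below $Q$. At each level, a bounded number of descendants of $Q$ meet $G(Q)$. So a bounded number of these chains meet $G(Q)$ in every cell.

Every other chain has a first cell that misses $G(Q)$, say $i$ levels below $Q$. There are boundedly many choices for this cell at each $i$, and its noise is independent of $\mathcal F_n$. Each choice contributes at most $\chi_{m-i}(\tau)$ open chains in conditional expectation. Summing over the reached cells $Q$ gives

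$$\chi_{n+m}(\tau)\le\Lambda_m(\tau)\chi_n(\tau),\qquad\Lambda_m(\tau)=C\Big(1+\sum_{j<m}\chi_j(\tau)\Big),$$

where $C$ depends only on $d$ and $k$.

As $\tau\uparrow\tau_c$, each $\chi_j(\tau)$ tends to $\chi_j(\tau_c)$ if $\tau_c<\infty$, and to zero otherwise. By Equation (A1), the limit of $\Lambda_m(\tau)$ is $O(m)$ in both cases. We can therefore choose $m$, and then $\tau<\tau_c$, with $\Lambda_m(\tau)\le2^{\eta m}$. Iterating the inequality proves the lemma. □

The next lemma shows that the perturbation in Equation (2) cannot restore percolation at the threshold.

**Lemma A.3.** *Suppose $\tau_c<\infty$. Almost surely, there is no finite $B$ for which an infinite chain satisfies $w(Q)\ge\tau_c-Bh_Q^\alpha$ in every cell.*

*Proof.* It suffices to treat a fixed integer $B$. Take $\tau$ from Lemma A.2 with $\eta=\alpha/2$. Call $Q$ *marginal* if $\tau_c-Bh_Q^\alpha\le w(Q)\le\tau_c$.

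Fix a cell $P$. The expected number of cells of level $n-k-1$ reached from $P$ by $\tau$-open chains is $O(2^{\alpha n/2})$. Each has $2^{d(k+1)}$ descendants of level $n$. By Lemma 1, each descendant is marginal with conditional probability $O(2^{-\alpha n})$, given $\mathcal F_{n-k-1}$. The product of these bounds is summable. Thus, almost surely, only finitely many marginal cells are reached by $\tau$-open chains from any given cell.

A chain as in the statement is eventually $\tau$-open, so it contains finitely many marginal cells. It is then eventually $\tau_c$-open. By Equation (A1) and countability, this has probability zero. □

*Proof of Theorem 1.* We first prove that $\liminf_tM_t\ge\tau_c$. Fix $\tau\in[0,\tau_c)$, and let $P_n$ be the first cell of level $n$ to be split. It exists because there are finitely many cells of smaller level. Until its selection, all leaves have level at most $n$, so $P_n$ is $\mathcal F_n$-measurable.

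Let $A_n$ be the event that a child of $P_n$ starts an infinite $\tau$-open chain. Lemma 2 gives $\mathbb P(A_n\mid\mathcal F_n)\ge c\,\theta(\tau)>0$. Applying Lévy's law to $\bigcup_{n\ge N}A_n$ for each $N$ shows that infinitely many $A_n$ occur almost surely.

On $A_n$, once $P_n$ has been split, the infinite chain always contains a current leaf. By Equation (2), all later maxima are at least $\tau-B2^{-\alpha n}$. Letting $n\to\infty$ and then $\tau\uparrow\tau_c$ proves the claim.

Next, $M_t<\tau_c$ infinitely often. This is trivial if $\tau_c=\infty$. Otherwise, the split cells form an infinite, locally finite tree, which contains an infinite chain. If $M_t\ge\tau_c$ for all large $t$, a tail of this chain contradicts Lemma A.3. This proves (b).

For (a), take any $t_0$ with $M_{t_0}<\tau_c$. By (b), there is a last step $t\ge t_0$ with $M_t\le M_{t_0}$. All later maxima exceed $M_t$. The leaves other than $Q_t$ at step $t$ have scores at most $M_t$, and their scores cannot increase, so they are never selected. Hence every later measurement lies in $Q_t$. There are infinitely many such steps. The corresponding cells are strictly nested and shrink to a point, which is the limit of the sampled points.

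For (c), fix $\eta>0$ and take $\tau$ from Lemma A.2. By (b) and Equation (2), all split cells from some random level $n_0$ onward are $\tau$-open. The number split at level $n\ge n_0$ is then at most $\sum_PZ_{n-n_0}(P,\tau)$, where $P$ ranges over level $n_0$. By Markov's inequality and the Borel–Cantelli lemma, this is almost surely $O(2^{2\eta n})$. Since $\eta$ is arbitrary, (c) follows. □

## APPENDIX B: PROOF OF THEOREM 2

In this appendix, weights are divided by $\lambda\sigma$. Each weight is thus the absolute difference of two standard normal variables.

*The threshold.* On $L^2$ of the standard normal law, define

$$(\mathcal Tg)(u)=\mathbb E\big[g(u)+g(\xi);\,|u-\xi|>\tau\big].$$

This bounded operator is self-adjoint and preserves positivity. It is also positive semidefinite, because

$$\langle g,\mathcal Tg\rangle=\tfrac12\,\mathbb E\big[(g(\xi)+g(\xi'))^2;\,|\xi-\xi'|>\tau\big].$$

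Let $z_n(u)$ be the expectation of $Z_n$ given that one specified endpoint has standardized noise $u$. Each child keeps one endpoint and receives a fresh one. Hence $z_0=\frac12\mathcal T1$ and $z_n=\mathcal Tz_{n-1}$, so

$$\chi_n(\tau)=\tfrac12\langle1,\mathcal T^{n+1}1\rangle.$$

If $\|\mathcal T\|\le1$, this sequence is bounded. Conversely, suppose it is bounded. For bounded $g$, we have $\langle g,\mathcal T^ng\rangle\le\|g\|_\infty^2\langle1,\mathcal T^n1\rangle$. The spectral theorem and the density of bounded functions then give $\|\mathcal T\|\le1$.

Condition (3) is a rearrangement of $\langle g,\mathcal Tg\rangle\le\langle g,g\rangle$. By Lemma A.1, the percolation threshold is therefore $\tau_*$.

Taking $g=1$ shows that $\tau_*$ is at least the median of $|\xi-\xi'|$, which exceeds $0.95$. For finiteness, put $p_\tau(u)=\mathbb P(|u-\xi|\le\tau)$. By Cauchy–Schwarz, the left side of Equation (3) is at most its right side multiplied by

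$$\left(\mathbb E\,\frac{\mathbf 1\{|\xi-\xi'|>\tau\}}{p_\tau(\xi)p_\tau(\xi')}\right)^{1/2}.$$

For $|u|\ge2$, the quantity $p_2(u)$ is at least the normal density at $|u|-1$. Hence $\mathbb E[1/p_2(\xi)]<\infty$. By dominated convergence, the displayed factor tends to zero as $\tau\to\infty$. Thus $\tau_*<\infty$.

Theorem 1 now gives $\liminf_tM_t=\tau_*\lambda\sigma$ and $H_\infty>0$. Since $M_t$ is at least the current longest gap, also $H_\infty\le\tau_*\lambda\sigma$.

*The lower bound on the gap.* We may assume that $a>\tau_*/4$ and that $\sigma$ is small. Choose $n\ge2$ and constants $\tau_1,\tau_2$ such that

$$a\lambda\sigma<2^{-n}\le2a\lambda\sigma,\qquad2a<\tau_1<\tau_2<\tau_*.$$

All intervals up to level $n-2$ have length, and hence score, greater than $\tau_1\lambda\sigma$. Every interval $Q$ has score at least $\lambda\sigma w(Q)-\lambda Lh_Q$.

For each interval of level $n-2$, apply Lemma 2 with one target and threshold $\tau_2+4a\lambda L$. Choose $\kappa$ so large that $2^{3-\kappa}a\lambda L<\tau_2-\tau_1$. Suppose the gate is open and the target starts an infinite $\tau_2$-open chain. We then obtain an infinite chain from $[0,1]$ in which every score exceeds $\tau_1\lambda\sigma$. This chain always contains a leaf, so

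$$M_t>\tau_1\lambda\sigma\quad\text{for every }t. \tag{B1}$$

Given $\mathcal F_{n-2}$, the $2^{n-2}$ attempts are independent, and each succeeds with probability bounded below. Thus Equation (B1) fails with probability at most $e^{-c/\sigma}$.

A level-$n$ interval has score below $\tau_1\lambda\sigma$ if its responses differ by less than $(\tau_1-2a)\sigma$. That difference, divided by $\sigma$, is normal with variance $2$ and mean at most $2a\lambda L$ in absolute value. The event therefore has probability bounded below, independently over alternate intervals. So such an interval exists except with probability $e^{-c/\sigma}$.

Under Equation (B1), this interval is never split. Hence $H_\infty\ge2^{-n}>a\lambda\sigma$. □

## APPENDIX C: PROOF OF THEOREM 3

Number the points and their noises in order of measurement. For a noninitial point $\mathbf x_t$, let $\pi(t)<t$ be the index of the endpoint of its edge with the larger absolute noise, taking the older endpoint in case of a tie. We call $\pi(t)$ the *parent* of $t$.

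Write $\Delta=\operatorname{diam}\mathcal D$ and $b(\mathbf x)=\operatorname{dist}(\mathbf x,\partial\mathcal D)$. The pseudometric

$$\rho(\mathbf x,\mathbf x')=\min\{\|\mathbf x-\mathbf x'\|,\ b(\mathbf x)+b(\mathbf x')\}$$

identifies the boundary to one point. We will show that the sampled sequence is Cauchy for $\rho$.

**Lemma C.1.** *For $0<r\le1$, at most $Cr^{-3d}$ indices satisfy $\rho(\mathbf x_t,\mathbf x_{\pi(t)})\ge3r$, where $C$ depends only on $\mathcal D$.*

*Proof.* Consider such an index. Its edge has length $\ell\ge r$. Since $b$ is concave on $\mathcal D$, we have $b(\mathbf x_{\pi(t)})\le2b(\mathbf x_t)$, and therefore $b(\mathbf x_t)\ge r$.

The endpoints of a Delaunay edge lie on the boundary of an open ball containing no earlier point. Let its center be $\mathbf z$ and its radius $R$. Put $R'=\|\mathbf z-\mathbf x_t\|$, so that $R^2-R'^2=\ell^2/4$.

The ball of radius $r$ about $\mathbf x_t$ lies in $\mathcal D$. Hence some vertex $\mathbf v$ of $\mathcal D$ satisfies $\langle\mathbf v-\mathbf x_t,\mathbf z-\mathbf x_t\rangle\ge rR'$. This vertex was sampled, so $\|\mathbf v-\mathbf z\|\ge R'$. Expanding the square gives $2rR'\le\Delta^2$.

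Consequently $R+R'\le2R'+\ell/2\le2\Delta^2/r$. The distance from $\mathbf x_t$ to every earlier point is thus at least

$$R-R'=\frac{\ell^2}{4(R+R')}\ge\frac{r^3}{8\Delta^2}.$$

A packing bound completes the proof. □

Let $\Gamma_t$ be the largest gap between consecutive order statistics of $|\epsilon_1|,\dots,|\epsilon_t|$. The Delaunay graph is connected, so some edge joins the two sides of this gap. Comparing its score with that of the selected edge yields

$$2|\epsilon_{\pi(t+1)}|\ge\Gamma_t-C_0,\qquad C_0=\Delta/\lambda+4\|f\|_\infty. \tag{C1}$$

Call $s\ge2$ a *cut time* if

$$\Gamma_t>C_0+2\max_{i<s}|\epsilon_i|\quad\text{for every }t\ge s.$$

By Equation (C1), every noninitial $t>s$ then has $\pi(t)\ge s$.

**Lemma C.2.** *Under Equation (4), almost surely $\Gamma_t\ge c\,t^{1/\nu}(\log t)^{-1-1/\nu}$ for all large $t$, where $c>0$ is a constant. Moreover, almost surely there are infinitely many cut times.*

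*Proof.* Let $T\ge2$ be a power of two, let $1\le m\le T$, and put $u=(T/m)^{1/\nu}$. By Equation (4) and a binomial tail bound, there is a constant $C_1$ such that both of the following hold, except with probability $2e^{-cm}$:

- (i) some $i\in(T/2,T]$ has $|\epsilon_i|>2u$;
- (ii) at most $C_1m$ indices $i\le2T$ have $|\epsilon_i|>u$.

Suppose they hold, allowing one extra index in (ii), and suppose $C_1m+1<T$. For $T\le t\le2T$, the interval $[u,2u]$ then lies within the range of the absolute noises. Its interior contains at most $C_1m+1$ of them. Hence

$$\Gamma_t\ge\frac{(T/m)^{1/\nu}}{C_1m+2}\qquad(T\le t\le2T). \tag{C2}$$

Taking $T=2^j$ and $m=j$ proves the first assertion by Borel–Cantelli.

For the second assertion, choose $m_0\ge1$ with $\sum_{j\ge0}2e^{-c(m_0+j)}\le1/2$, and define

$$4\delta=\min_{j\ge0}\frac{(2^j/(m_0+j))^{1/\nu}}{C_1(m_0+j)+2}\in(0,1/2].$$

Let $T_0$ be a large power of two and put $a=T_0^{1/\nu}$. Consider the event that one index $s\in(T_0/2,T_0]$ has $|\epsilon_s|>2a$, while all other $i\le T_0$ have $|\epsilon_i|\le\delta a$. By Equation (4), its probability is bounded below independently of $T_0$.

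Condition on the first $T_0$ noises on this event, and use Equation (C2) with $T=2^jT_0$ and $m=m_0+j$. Property (i) holds for $j=0$ because of $s$, and concerns only unconditioned noises for $j\ge1$. The conditioned indices add at most one to the count in (ii).

With conditional probability at least $1/2$, we therefore have $\Gamma_t\ge4\delta a$ for all $t\ge T_0$. The same bound holds directly for $s\le t\le T_0$. Once $2\delta a>C_0$, this makes $s$ a cut time.

The probability of a cut time in $(T_0/2,T_0]$ is thus bounded below, so there are infinitely many cut times with positive probability. That event is invariant under finite permutations of the noise sequence. By the Hewitt–Savage zero-one law, it has probability one. □

*Proof of Theorem 3.* For $t\ge2$, put

$$u_t=t^{1/\nu}(\log t)^{-2-1/\nu},\qquad r_t=t^{-1/(6d)}.$$

Call $t$ *large* if $|\epsilon_t|>u_t$. Call a noninitial $t$ *long* if $\rho(\mathbf x_t,\mathbf x_{\pi(t)})\ge3r_t$.

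The probability that $t$ is large is $O((\log t)^{2\nu+1}/t)$. Taking expectations shows that

$$\sum_{t\text{ large}}r_t<\infty\quad\text{almost surely}. \tag{C3}$$

By Lemma C.1, there are $O(2^{j/2})$ long indices in $(2^j,2^{j+1}]$. Whether $t$ is long is determined before $\epsilon_t$ is drawn. The expected number of indices that are both long and large is therefore at most a constant times $\sum_jj^{2\nu+1}2^{-j/2}$. So almost surely there are finitely many such indices.

Now let $s$ be a sufficiently late cut time. For $t>s$, the successive parents $\pi(t),\pi(\pi(t)),\dots$ decrease until they reach $s$. All of them are large, by Equation (C1), Lemma C.2, and the eventual monotonicity of $u_t$. Hence none of them is long. The triangle inequality gives

$$\rho(\mathbf x_t,\mathbf x_s)\le\rho(\mathbf x_t,\mathbf x_{\pi(t)})+3\sum_{i>s,\ i\text{ large}}r_i.$$

As $s\to\infty$ through cut times, the first term tends to zero uniformly over $t>s$ by Lemma C.1. The second tends to zero by Equation (C3). The sequence is therefore Cauchy for $\rho$.

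Since $|b(\mathbf x)-b(\mathbf x')|\le\rho(\mathbf x,\mathbf x')$, the distances $b(\mathbf x_t)$ converge. If their limit is zero, the points approach the boundary. If it is positive, $\rho$ agrees with Euclidean distance on all sufficiently late pairs, and the points converge to an interior point. □
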